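# A short proof of the iteration bound for long step path-following in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang showed that the long step path-following method with V-space directions, started from a feasible pair in the wide neighborhood, reduces the duality gap of an order $n$ semidefinite program by a factor $\epsilon$ in $O(n\log(1/\epsilon))$ iterations. They assume a fixed centering parameter $\gamma$ and a fixed neighborhood parameter $\theta$ with $\gamma\le 2\theta$. This note gives a simpler proof, valid for all fixed $\gamma,\theta\in(0,1)$. After scaling, the new primal and dual matrices dominate two commuting matrices $pI+E$ and $pI-E$. This one comparison yields both feasibility and membership of the neighborhood, with no symmetrization of a matrix product and no continuity argument.

**Key words.** semidefinite programming, long step path following, V-space direction, Loewner order.

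## 1. Introduction

The long step method of Kojima, Mizuno and Yoshise [2] has an $O(n\log(1/\epsilon))$ iteration bound in linear programming. Monteiro [3] extended the method to semidefinite programming with the bound $O(n^{1.5}\log(1/\epsilon))$. The linear programming bound was then recovered by Monteiro and Y. Zhang [4] for the Nesterov–Todd direction [5], and independently by Sturm and S. Zhang [6] for the V-space direction [8]. Our subject is the latter result, Theorem 2.1 of [6]. The simplest earlier proof that we know is the one given there.

The difficulty is that the primal and dual matrices need not commute after a step. Sturm and Zhang expand their product, isolate a commutator, and remove it by taking the symmetric part. They then return from the symmetric part to the eigenvalues of the product, by an eigenvector computation or by Lemma 3.3 of [3]. Passing through the symmetric part is also the approach of [4], and it remains in use; see Yamashita and Yang [9, Section 2.3]. Moreover, a product can have positive eigenvalues while its factors are not positive semidefinite. Feasibility of the step therefore needs its own argument, usually by continuity, which [6] leaves implicit.

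We avoid these steps by bounding the two factors *before* multiplying them. The lower bounds have the form $pI+E$ and $pI-E$, with $p$ a positive scalar and $E$ symmetric, so their product is $p^2I-E^2$. A single estimate of $p^2-\|E\|^2$ then shows that the new pair is positive definite and lies in the neighborhood.

The duality gap estimate, the use of the sum and difference of the primal and dual directions, and the scalar calculation are taken from [6]. The monotonicity of eigenvalues that we use is textbook material [1]. Our contribution is the comparison with a commuting pair, which we have not seen in earlier analyses of the method. The rest of this section recalls the setting of [6], and Section 2 contains the whole proof.

**Notation.** We write $\mathcal S$ for the real symmetric matrices of order $n$, with inner product $X\bullet Y=\mathrm{tr}\,XY$, Frobenius norm $\|\cdot\|_F$ and spectral norm $\|\cdot\|$. The relation $X\succeq Y$ ($X\succ Y$) means that $X-Y$ is positive semidefinite (positive definite). For a matrix with real spectrum, $\lambda_{\min}$ is the least eigenvalue.

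### 1.1. Problem statement

The data $C,A_1,\dots,A_m\in\mathcal S$ and $b\in\mathbb R^m$ define the dual pair of problems

$$(P)\quad \inf\{C\bullet X \mid X\succeq0,\ A_i\bullet X=b_i,\ i=1,\dots,m\},$$

$$(D)\quad \sup\Big\{b^{\mathrm T}y \;\Big|\; Z=C-\sum_{i=1}^m y_iA_i\succeq0\Big\}.$$

Let $\mathcal F_P$ and $\mathcal F_D$ be the sets of feasible matrices $X$ and $Z$. As in [6], each is assumed to have a positive definite element. The duality gap of a feasible pair is $X\bullet Z\ge 0$.

### 1.2. Long step path-following

For $\theta\in(0,1)$, the wide neighborhood of the central path is

$$\mathcal N(\theta)=\{(X,Z)\in\mathcal F_P\times\mathcal F_D \mid \lambda_{\min}(XZ)\ge\theta^2\mu,\ \mu=X\bullet Z/n\}.$$

Given a pair $(X,Z)\in\mathcal N(\theta)$ and a direction $(\Delta X,\Delta Z)$, put

$$X(t)=X+2t\Delta X,\qquad Z(t)=Z+2t\Delta Z,\qquad \mu(t)=X(t)\bullet Z(t)/n,$$

$$t(\theta)=\max\{\bar t \mid (X(t),Z(t))\in\mathcal N(\theta)\text{ for all }t\in[0,\bar t\,]\}. \tag{1}$$

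**Algorithm 1** (Long step path-following [6]). The input consists of $\gamma,\theta\in(0,1)$, $\epsilon>0$ and $(X^{(0)},Z^{(0)})\in\mathcal N(\theta)$. For $k=0,1,\dots$, do the following with $(X,Z)=(X^{(k)},Z^{(k)})$.

**Step 1** If $X\bullet Z\le\epsilon$, terminate.

**Step 2** Compute the V-space direction $(\Delta X,\Delta Z)$ of Section 1.4.

**Step 3** Take any $t_k\ge t(\theta)/2$ for which $(X(t_k),Z(t_k))\in\mathcal N(\theta)$.

**Step 4** Put $(X^{(k+1)},Z^{(k+1)})=(X(t_k),Z(t_k))$.

### 1.3. The V-space

In Step 2 we have $(X,Z)\in\mathcal N(\theta)$ and $\mu>0$. Thus $XZ$ is nonsingular, and $X,Z\succ0$. The symmetric primal-dual transformation [7] uses an invertible matrix $L$ such that

$$L^{-1}XL^{-\mathrm T}=L^{\mathrm T}ZL=V\succ0.$$

One choice is $V=(X^{1/2}ZX^{1/2})^{1/2}$ and $L=X^{1/2}V^{-1/2}$; the analysis applies to every choice. Since $V^2=L^{-1}XZL$ is similar to $XZ$,

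$$V\succeq\theta\sqrt\mu\,I,\qquad \|V\|_F^2=n\mu. \tag{2}$$

### 1.4. Primal-dual search directions

Let $D_z$ be the orthogonal projection of $\gamma\sqrt\mu\,I-V$ onto the span of the matrices $L^{\mathrm T}A_iL$, and let $D_x$ be the remainder. Then $D_x,D_z\in\mathcal S$ and

$$D_x+D_z=\gamma\sqrt\mu\,I-V,\qquad D_x\bullet D_z=0. \tag{3}$$

The V-space direction [6, 8] is $\Delta X=LD_xL^{\mathrm T}$, $\Delta Z=L^{-\mathrm T}D_zL^{-1}$. It preserves the linear constraints, because $\Delta X$ is orthogonal to the $A_i$ and $\Delta Z$ lies in their span. Furthermore,

$$L^{-1}X(t)L^{-\mathrm T}=V+2tD_x,\qquad L^{\mathrm T}Z(t)L=V+2tD_z. \tag{4}$$

The two matrices in (4) are congruent to $X(t)$ and $Z(t)$, and their product is similar to $X(t)Z(t)$.

## 2. Worst-case analysis

Fix $\gamma,\theta\in(0,1)$ and $(X,Z)\in\mathcal N(\theta)$ with $\mu>0$. We begin with the gap estimate of [6], including its proof.

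**Lemma 2.1.** *For every $t\ge0$, we have $\mu(t)\le(1-2(1-\gamma)t)\mu$.*

**Proof:** By (2)–(4),

$$n\mu(t)=(V+2tD_x)\bullet(V+2tD_z)=(1-2t)n\mu+2t\gamma\sqrt\mu\ \mathrm{tr}\,V,$$

and $\mathrm{tr}\,V\le\sqrt n\,\|V\|_F=n\sqrt\mu$. □

To bound the step length, we use the fact that decreasing a factor cannot increase the least eigenvalue of a product:

$$P\succeq P'\succ0,\quad Q\succeq Q'\succ0\quad\Longrightarrow\quad\lambda_{\min}(PQ)\ge\lambda_{\min}(P'Q)\ge\lambda_{\min}(P'Q'). \tag{5}$$

Indeed, $PQ$ and $P'Q$ are similar to the two sides of $Q^{1/2}PQ^{1/2}\succeq Q^{1/2}P'Q^{1/2}$. This gives the first inequality, and the second follows by exchanging the roles of the factors.

**Lemma 2.2.** *If $0\le t\le\gamma\theta(1-\theta)/n$, then $X(t),Z(t)\succ0$ and $(X(t),Z(t))\in\mathcal N(\theta)$.*

**Proof:** Note that $t<1/4$. Put $p=((1-t)\theta+t\gamma)\sqrt\mu>0$ and $E=t(D_x-D_z)$. By (2) and (3),

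$$\begin{aligned}
V+2tD_x&=(1-t)V+t\gamma\sqrt\mu\,I+E\ \succeq\ pI+E,\\
V+2tD_z&=(1-t)V+t\gamma\sqrt\mu\,I-E\ \succeq\ pI-E.
\end{aligned}\tag{6}$$

Since $D_x\bullet D_z=0$ and $\mathrm{tr}\,V>0$, we have $\|E\|^2\le\|E\|_F^2=t^2\|\gamma\sqrt\mu\,I-V\|_F^2\le2n\mu t^2$. Using $nt\le\gamma\theta(1-\theta)$, we obtain

$$p^2-\|E\|^2\ \ge\ \big(\theta^2+2t\theta(\gamma-\theta)-2nt^2\big)\mu\ \ge\ \theta^2\big(1-2(1-\gamma)t\big)\mu\ >\ 0. \tag{7}$$

Hence $pI\pm E\succ0$, so $X(t),Z(t)\succ0$ by (4) and (6). Now (4)–(7) and Lemma 2.1 give

$$\lambda_{\min}(X(t)Z(t))\ \ge\ \lambda_{\min}\big((pI+E)(pI-E)\big)\ =\ p^2-\|E\|^2\ \ge\ \theta^2\mu(t).$$

□

The theorem of Sturm and Zhang follows, with an explicit constant.

**Theorem 2.1.** *Let $\gamma,\theta\in(0,1)$, $(X^{(0)},Z^{(0)})\in\mathcal N(\theta)$ and $\epsilon>0$. Algorithm 1 either stops at once or reaches an iterate with $X^{(k)}\bullet Z^{(k)}\le\epsilon$ within*

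$$\left\lceil\frac{n}{\gamma(1-\gamma)\,\theta(1-\theta)}\,\log\frac{X^{(0)}\bullet Z^{(0)}}{\epsilon}\right\rceil$$

*iterations. For fixed $\gamma$ and $\theta$, this is $O\big(n\log(X^{(0)}\bullet Z^{(0)}/\epsilon)\big)$.*

**Proof:** The maximum in (1) exists, because $\mathcal N(\theta)$ is closed and Lemma 2.1 makes $\mu(t)$ negative for large $t$. By Lemma 2.2, every iteration has $2t_k\ge t(\theta)\ge\gamma\theta(1-\theta)/n$. With $\delta=\gamma(1-\gamma)\theta(1-\theta)/n$, Lemma 2.1 therefore yields

$$X^{(k)}\bullet Z^{(k)}\le(1-\delta)^k\,X^{(0)}\bullet Z^{(0)}\le e^{-k\delta}\,X^{(0)}\bullet Z^{(0)}.$$

The right-hand side is at most $\epsilon$ once $k$ reaches the stated number. □

**Remark.** The restriction $\gamma\le2\theta$ was adopted in [6] for convenience, and it affects only the constant. Under it, $\mathrm{tr}\,V\ge n\theta\sqrt\mu$ gives $\|\gamma\sqrt\mu\,I-V\|_F^2\le n\mu$, so the term $2nt^2$ in (7) becomes $nt^2$. The proof of Lemma 2.2 then works for all $0\le t\le2\gamma\theta(1-\theta)/n$, since such $t$ are below $1/2$. This is exactly the step length guaranteed in [6].

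## References

[1] Horn, R.A. and Johnson, C.R., *Matrix Analysis*, second edition, Cambridge University Press, 2013.

[2] Kojima, M., Mizuno, S. and Yoshise, A., "A primal-dual interior point algorithm for linear programming," in *Progress in Mathematical Programming: Interior Point and Related Methods* (ed. Megiddo, N.), Springer Verlag, New York, 1989.

[3] Monteiro, R.D.C., "Primal-dual path-following algorithms for semidefinite programming," *SIAM Journal on Optimization* 7 (1997) 663–678.

[4] Monteiro, R.D.C. and Zhang, Y., "A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming," *Mathematical Programming* 81 (1998) 281–299.

[5] Nesterov, Y. and Todd, M.J., "Self-scaled barriers and interior-point methods for convex programming," *Mathematics of Operations Research* 22 (1997) 1–42.

[6] Sturm, J.F. and Zhang, S., "On the long-step path-following method for semidefinite programming," *Operations Research Letters* 22 (1998) 145–150. Numbering refers to the manuscript of January 8, 1998.

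[7] Sturm, J.F. and Zhang, S., "Symmetric primal-dual path following algorithms for semidefinite programming," Report 9554/A, Econometric Institute, Erasmus University Rotterdam, 1995.

[8] Sturm, J.F. and Zhang, S., "On weighted centers for semidefinite programming," Report 9636/A, Econometric Institute, Erasmus University Rotterdam, 1996.

[9] Yamashita, M. and Yang, Y., "A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding," arXiv:2609.34275, 2026.
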